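# Large sample theory for the enriched Dirichlet process, with an application to multiple mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

The enriched Dirichlet process (EDP) is a common building block in Bayesian causal inference. Roy, Daniels, Kelly and Roy (2022) state that the three-level EDP posterior is weakly consistent at every distribution. That statement gives neither a rate nor valid credible intervals, and we show that it is false without further conditions. In this paper we replace it by an exact theory for any number of levels. We identify the limit of the posterior at every distribution and characterize consistency. For nondegenerate priors with concentration parameters bounded above and below, we find the exact rate of convergence and a necessary and sufficient condition for the Bernstein–von Mises (BvM) theorem. Among all EDP priors, the BvM theorem holds at every distribution if and only if the $j$th largest concentration parameter is $O(j^{-1/2})$. We apply our approach to direct, joint and individual mediation effects with countably many confounder strata, and obtain a BvM theorem under a sharp condition on the stratum probabilities.

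## 1 Introduction

Causal effects are usually functionals of several conditional distributions. In mediation analysis these are the laws of the outcome given the mediators and covariates, of the mediators given the covariates, and of the covariates themselves. The EDP of Wade et al. (2011) suits this structure, since it assigns an independent Dirichlet process (DP) to each conditional law and remains conjugate. Examples of its use include regression (Wade et al., 2014) and inference with multiple mediators (Roy et al., 2022).

While the DP of Ferguson (1973) satisfies the BvM theorem at every distribution (Lo, 1983; Ray and van der Vaart, 2021), its generalizations need not even be consistent. James (2008) showed this for the Pitman–Yor process at continuous distributions. Franssen and van der Vaart (2022) obtained the Gaussian limit of that posterior at general distributions, with a bias governed by the number of distinct observations. Their work is the closest in spirit to ours, and we borrow from it the ideas of separating atoms from non-atoms and of recentring the posterior. Linero (2026) showed that a hyperprior on the DP concentration parameter can also cause inconsistency.

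Recent work on enriched priors has taken other directions. Rigon et al. (2020) developed an enriched Pitman–Yor process, and noted that the DP is recovered from the EDP as the inner concentrations vanish. Bhadra and Daniels (2026) studied truncation of EDP mixtures, and Zhang and Daniels (2026) gave a BvM theorem for mediation effects after a one-step correction of an EDP mixture posterior. For the EDP itself, the most general large sample statement known to us is Theorem 4.2 of Roy et al. (2022), whose proof is modelled on that of Theorem 6 of Wade et al. (2011). It asserts that, for every true law $\pi$, the three-level posterior converges weakly to $\delta_\pi$ almost surely.

Our objective is to remove two drawbacks of that theorem: (a) *it can fail when a conditioning variable is not discrete*, and (b) *where it holds, it says nothing about the size or distribution of the error*. For (a), we determine the actual limit of the posterior and the priors for which the assertion is true. For (b), we give a Gaussian approximation at every $\pi$, matching upper and lower bounds on the rate, and necessary and sufficient conditions for the BvM theorem, both at a given $\pi$ and at all $\pi$ simultaneously.

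Section 2 sets out the model and assumptions, and Section 3 contains the main results. In Section 4 we treat mediation effects, and Section 5 closes with a discussion. Proofs are in the Appendix.

## 2 Model, Notation and Assumptions

Let $\mathcal Z=\mathcal Z_1\times\cdots\times\mathcal Z_d$, where each factor is a Polish space with at least two points. Write $z^k=(z_1,\dots,z_k)$. A *node* of level $|u|=k$ is a prefix $u=z^k$ with $0\le k\le d-1$. The only node of level $0$ is $\varnothing$.

A family of laws $\nu_u$ on $\mathcal Z_{|u|+1}$ has *composition* $\nu(dz)=\prod_{k=0}^{d-1}\nu_{z^k}(dz_{k+1})$. We write $\nu^{(k)}$ for the law of $z^k$, and $\nu^u$ for the law on $\mathcal Z$ obtained by starting the composition at $u$, with $\nu^z=\delta_z$. All functions are Borel, and $\nu f=\int f\,d\nu$. For a signed measure $b$ of total mass zero, $|b|$ is its variation measure and $\|b\|=\sup_{0\le f\le1}|bf|$.

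**Definition 2.1.** Let $c_u\in[0,\infty)$ and let $G_u$ be a law on $\mathcal Z_{|u|+1}$, both Borel in $u$. Then $P\sim EDP_d(c,G)$ if $P$ is the composition of independent $P_u\sim DP(c_uG_u)$. When $c_u=0$, $P_u$ is a point mass at a draw from $G_u$.

Each $P_u$ is discrete, so only countably many of them enter $P$. The process of Roy et al. (2022) is the case $d=3$, $z=(x,m,y)$, with $c_\varnothing G_\varnothing=\alpha$, $c_xG_x=\mu(\cdot,x)$ and $c_{xm}G_{xm}=\gamma(\cdot,m,x)$. Allowing $c_u=0$ also includes the ordinary $DP(a)$ on $\mathcal Z$, for which $c_u=a\{z:z^{|u|}=u\}$.

Suppose we observe $Z_1,\dots,Z_n\in\mathcal Z$, with empirical law $\mathbb P_n$. Let $n_u$ be the number of observations with prefix $u$, and let $\hat\pi_u$ be the empirical law of their next coordinate. As in Roy et al. (2022), we use the conjugate posterior, under which the $P_u$ are independent and
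$$P_u\sim DP(c_uG_u+n_u\hat\pi_u).$$
Nodes with $n_u=0$ keep their prior. Posterior moments are denoted by $\mathbb E_n$ and $\mathrm{Var}_n$. The posterior mean $\bar P_n$ is the composition of
$$\bar P_u=\lambda_uG_u+(1-\lambda_u)\hat\pi_u,\qquad \lambda_u=\frac{c_u}{c_u+n_u},$$
where $\lambda_u=1$ if $n_u=0$.

The data are i.i.d. from a law $\pi$, with a fixed Borel version $\pi_u$ of its conditional laws. Put
$$p_u=\pi^{(|u|)}\{u\},\qquad t_u=\|\pi_u-G_u\|.$$
The symbol $\mathbb E$ averages over both the data and the posterior draw. Some results use one of the following assumptions, in which $C\ge1$.

**Assumption 1.** $c_u\le C$ whenever $|u|\le d-2$.

This places no restriction on the last level or on the base measures.

**Assumption 2.** $C^{-1}\le c_u\le C$ for all $u$, and no $G_u$ is a point mass.

This covers the usual choice of one positive concentration parameter per level. Throughout, $D$ is a constant that may change from line to line and, unless stated otherwise, depends only on $C$ and $d$.

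## 3 Theoretical Development

### 3.1 Limit of the posterior

The data eventually overwhelm the prior at a node with $p_u>0$. A node with $p_u=0$ is observed at most once, so the prior is never forgotten there. The next definition records this distinction.

**Definition 3.1.** Let $\tau(z)$ be the smallest $k\le d-1$ with $p_{z^k}=0$, and let $\tau(z)=d$ if there is none. Let $R_z$ have the posterior law of $P^{z^{\tau(z)}}$ given the single observation $z$. Define
$$K(z,\cdot)=E\,R_z,\qquad v_f(z)=\mathrm{Var}(R_zf),\qquad \pi^*=\int K(z,\cdot)\,\pi(dz).$$

We write $Kf(z)=\int f\,dK(z,\cdot)$. If $\pi^{(d-1)}$ is discrete, then $Kf=f$ and $v_f=0$ almost everywhere, and $\pi^*=\pi$.

**Theorem 3.1.** *Let $c$, $G$ and $\pi$ be arbitrary.*

1. *For each bounded $f$, $\mathbb E_n|Pf-\pi^*f|\to0$ almost surely. The posterior converges weakly to $\delta_{\pi^*}$ almost surely.*
2. *Suppose all $c_u>0$. Then $\pi^*=\pi$ if and only if, for each $k\le d-1$, we have $\pi_u=G_u$ for $\pi^{(k)}$-almost every $u$ with $p_u=0$.*

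Thus consistency requires the prior guess to be exactly right at almost every non-atomic node.

**Example 3.1.** Let $\alpha$ be uniform on $[0,1]$, and let $\mu(\cdot,x)$ and $\gamma(\cdot,m,x)$ be Bernoulli$(1/2)$, all with total mass one. Under $\pi$, let $X$, $M$, $Y$ be independent with laws uniform, Bernoulli$(0.9)$ and Bernoulli$(1/2)$. The posterior of $P(M=1)$ concentrates at $(0.9+0.5)/2=0.7$ instead of $0.9$.

This contradicts Theorem 4.2 of Roy et al. (2022). Their proof replaces $\bar P_x$ by $\hat\pi_x$, although here $n_x=1$ at every observed $x$. The failure already occurs in the first two levels. It does not depend on the version of the posterior. Indeed, on samples with distinct $X_i$ the prior predictive law is $P_0^n/n!$, where $P_0$ is the prior mean, and $\pi\ll P_0$. This expression does not involve the inner concentrations, so a hyperprior on them is not updated and does not help.

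### 3.2 Gaussian approximation and exact rate

We next describe the fluctuations, whether or not the posterior is consistent. Let $b_n=\mathbb E\bar P_n-\pi$ be the bias.

**Theorem 3.2.** *Under Assumption 1, the following hold for every $\pi$ and every bounded $f$.*

1. *Almost surely, the posterior law of $\sqrt n(Pf-\bar P_nf)$ converges weakly to $N(0,\sigma_f^2)$, where $\sigma_f^2=\mathrm{Var}_\pi(Kf)+2\pi v_f$.*
2. *$\bar P_nf-\pi f=b_nf+(\mathbb P_n-\pi)Kf+r_n$, where $n\,\mathbb Er_n^2\to0$.*

The size of the bias is determined by
$$\rho_n=\sum_{k=0}^{d-1}\int\frac{\|\pi_u-G_u\|}{1+np_u}\,\pi^{(k)}(du).$$

**Theorem 3.3.** *Under Assumption 2, for all $\pi$ and $n\ge1$,*
$$D^{-1}\rho_n\le\|b_n\|\le D\rho_n .$$
*If $\pi$ is not a point mass, then, as $n\to\infty$,*
$$\sup_{0\le f\le1}\mathbb E|Pf-\pi f|\asymp n^{-1/2}+\rho_n .$$

The lower bounds hold at each individual $\pi$, and not only in the worst case.

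### 3.3 The Bernstein–von Mises theorem

We say that *the BvM theorem holds at $\pi$* if, for every bounded $f$, the posterior law of $\sqrt n(Pf-\mathbb P_nf)$ converges weakly to $N(0,\mathrm{Var}_\pi f)$ in probability.

**Theorem 3.4.** *Suppose Assumption 2 holds.*

1. *The BvM theorem holds at $\pi$ if and only if $\pi^{(d-1)}$ is discrete and $\rho_n=o(n^{-1/2})$.*
2. *Let $\pi^{(d-1)}$ be discrete, with ordered masses $p_{(1)}\ge p_{(2)}\ge\cdots$. Then $p_{(j)}=o(j^{-2})$ is sufficient for the BvM theorem. If $t_u$ is bounded away from zero on the atoms of $\pi^{(d-1)}$, this condition is also necessary, and $\rho_n\asymp\sum_j\min(p_{(j)},1/n)$.*

In the last case, masses $p_{(j)}\asymp j^{-s}$ with $s>1$ give the exact rate $n^{-\min(1/2,\,1-1/s)}$, and the BvM theorem holds precisely when $s>2$. For discrete $\pi^{(d-1)}$ the only defect is the centring. By Theorem 3.2, the shifted draw $P-\bar P_n+\mathbb P_n$ then satisfies the BvM theorem with no condition on the masses.

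### 3.4 Priors that are valid at every distribution

We now determine how much enrichment is compatible with guarantees at all $\pi$. Neither assumption is needed.

**Theorem 3.5.** *Let $c$ and $G$ be arbitrary. The posterior is weakly consistent at every $\pi$ if and only if $\{u:c_u>0\}$ is countable. Moreover, the following are equivalent.*

(i) *$\sup_{a>0}a^2\,\#\{u:c_u>a\}<\infty$.*

(ii) *For every $\pi$ and every countable, uniformly bounded $\pi$-Donsker class $\mathcal F$, the posterior law of $\sqrt n(P-\mathbb P_n)$ converges weakly in $\ell^\infty(\mathcal F)$, in probability, to that of the $\pi$-Brownian bridge.*

(iii) *The BvM theorem holds at every $\pi$.*

(iv) *For every $\pi$ and bounded $f$, $\sqrt n(Pf-\pi f)$ is bounded in probability under the joint law of the data and the posterior draw.*

With positive concentrations, the assertion of Roy et al. (2022) is therefore true exactly when the space of $(X,M)$ is countable. Condition (i) says that the $j$th largest concentration is $O(j^{-1/2})$. The ordinary DP has summable concentrations, so its BvM theorem for these classes is a special case.

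## 4 Application

In this section we return to mediation. Let $d=3$ and $X=(A,L)$, with a binary treatment $A$ and a confounder $L$ taking countably many values. Each of the mediators $M_1,\dots,M_Q$ takes finitely many values, and $Y\in[0,1]$.

Under their causal assumptions, Roy et al. (2022, Theorem 2.1) identify the mean potential outcomes $E[Y(a,M(a_1,\dots,a_Q))]$ that enter their effects by averaging
$$\sum_m E_P(Y\mid a,\ell,m)\,P(M_S=m_S\mid A=1,\ell)\,P(M_{S^c}=m_{S^c}\mid A=0,\ell) \tag{1}$$
over the law of $L$, where $S=\{j:a_j=1\}$. Let $h_\ell(P)$ be a difference of two expressions of the form (1), and put
$$\theta(P)=\sum_\ell P(L=\ell)\,h_\ell(P).$$
This covers the total effect, the natural direct effect, and the joint, individual and pairwise natural indirect effects. Write $q_\ell=\pi(L=\ell)$, with ordered values $q_{(j)}$.

**Assumption 3.** We have $0<c_u\le C$ for all $u$, and $G_\varnothing$ and all $G_x$ charge every point. For some $\varepsilon>0$, $\pi(A=a,M=m\mid L=\ell)\ge\varepsilon$ for all $a$, $m$ and all $\ell$ with $q_\ell>0$.

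The first part makes the conditional laws in (1) well defined. The second is a positivity condition.

We can write $h_\ell(P)=\Phi\{(P_{u_j}g_j)_j\}$. Here $\Phi$ is a fixed polynomial, the $u_j$ are finitely many nodes in stratum $\ell$, and $g_j$ is a $[0,1]$-valued function of the coordinate following $u_j$. For $z$ in stratum $\ell$, the nonparametric influence function of $\theta$ is
$$\phi(z)=h_\ell(\pi)-\theta(\pi)+\phi_\ell(z),\qquad 
\phi_\ell(z)=\sum_j\partial_j\Phi\;\frac{q_\ell}{p_{u_j}}\,1\{z^{|u_j|}=u_j\}\,\{g_j(z)-\pi_{u_j}g_j\},$$
with the derivatives evaluated at $\pi$. It is bounded under Assumption 3.

**Theorem 4.1.** *If Assumption 3 holds and $q_{(j)}=o(j^{-2})$, then the posterior law of*
$$\sqrt n\{\theta(P)-\theta(\pi)-\mathbb P_n\phi\}$$
*converges weakly to $N(0,\pi\phi^2)$ in probability. Conversely, for every law of $L$ violating $q_{(j)}=o(j^{-2})$, there are a prior and a $\pi$ with this marginal, satisfying Assumption 3, for which the conclusion fails for the natural direct effect.*

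Under the first set of conditions, equal-tailed credible intervals have asymptotically exact coverage whenever $\pi\phi^2>0$, with no correction. The tail condition means that $o(\sqrt n)$ strata are observed on average. A related restriction arises for frequentist estimators of average treatment effects in Zeng et al. (2024).

## 5 Discussion

The behaviour of the EDP posterior is governed by the nodes that are observed only a few times. Non-atomic nodes change its limit, while rare atoms slow its rate and displace its credible intervals. For discrete conditioning variables, recentring is a sufficient remedy. In general one may let the prior depend on $n$: by inequality (10) below, conclusion (ii) of Theorem 3.5 holds if $c_\varnothing$ is fixed and $\sup_{u\ne\varnothing}c_u=o(n^{-1/2})$.

Like Theorem 4.2 of Roy et al. (2022), our results concern the EDP as a prior on the law of the data. Their data analysis uses it as the mixing distribution in a kernel mixture, which shares information between nearby covariate values. Example 3.1 does not show that this mixture is inconsistent, and we make no claim about it.

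# Appendix

## A Preliminary Computations

By an affine change we may assume $0\le f\le1$. Replacing one level at a time shows that any two compositions satisfy
$$\|\nu-\nu'\|\le\sum_{k=0}^{d-1}\int\|\nu_u-\nu_u'\|\,\nu^{(k)}(du). \tag{2}$$
When $n_u\ge1$, the standard decomposition of a DP gives
$$P_u=V_uP_u'+(1-V_u)\mathbb B_u, \tag{3}$$
with independent $V_u\sim\mathrm{Beta}(c_u,n_u)$, $P'_u\sim DP(c_uG_u)$ and $\mathbb B_u\sim DP(n_u\hat\pi_u)$. Here $V_u=0$ if $c_u=0$.

At the root, $\mathbb B_\varnothing=\sum_x(\Gamma_x/\Gamma)\delta_x$. The sum is over the observed first coordinates, the $\Gamma_x\sim\mathrm{Gamma}(n_x,1)$ are independent, and $\Gamma=\sum_x\Gamma_x$. Hence
$$T_n:=\frac1\Gamma\sum_x\Gamma_xP^xf\qquad\text{satisfies}\qquad\mathbb E_n|Pf-T_n|\le \frac{c_\varnothing}{n}. \tag{4}$$
All the $\Gamma_x$ and $P^x$ in this sum are independent under the posterior.

Several proofs use induction on $d$ through the following two facts. Let $\mathcal A$ be the countable set of atoms of $\pi^{(1)}$.

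* **Atoms.** For $x\in\mathcal A$, we have $n_x/n\to p_x$ almost surely, and $P^x$ is a $(d-1)$-level posterior draw based on $n_x$ i.i.d. observations from $\pi^x$. The $K$ and $v_f$ of this smaller problem are the restrictions of the original ones, and Assumption 1 is inherited.
* **Non-atoms.** Almost surely, every observed $x\notin\mathcal A$ belongs to exactly one observation $Z_i$, and then $P^x$ has the law of $R_{Z_i}$.

For $d=1$ we have $P^x=\delta_x$. The induction hypotheses about $P^x$ are then trivially true, so the induction step also proves the base case.

**Lemma A.1.** *Under Assumption 1:*

1. *For $|u|=k$, $\;(1+C)^{-k}\,n_u/n\le\bar P_n^{(k)}\{u\}\le C^k(1+n_u)/(1+n)$.*
2. *Adding one observation changes $\bar P_n$ by at most $D/(n+1)$ in $\|\cdot\|$.*
3. *$\mathrm{Var}_n(Pf)\le D/(n+1)$ and $\mathbb E(Pf-\pi f-b_nf)^2\le D/n$.*

*Proof.* Let $u'$ have level at most $d-2$ and let $u''=(u',w)$. Then
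$$\frac{n_{u''}}{(1+C)n_{u'}}\le\bar P_{u'}\{w\}\le\frac{C+n_{u''}}{C+n_{u'}}\le C\,\frac{1+n_{u''}}{1+n_{u'}},$$
where the first inequality is needed only for $n_{u'}\ge1$. Multiplying along the path to $u$ proves part 1.

Adding $z$ changes $\bar P_u$ only when $u$ is a prefix of $z$, and then by at most $1/(1+n_u)$. Part 2 follows from (2) and part 1.

The first bound in part 3 is trivial for $n=0$, and for $d=1$ it follows from the DP variance formula. Otherwise, condition on the weights in (4) and use induction:
$$\mathrm{Var}_n(T_n)\le\frac1{n+1}+\sum_x\frac{n_x(n_x+1)}{n(n+1)}\cdot\frac{D}{n_x+1}=\frac{1+D}{n+1}.$$
Also $\mathbb E_n(Pf-T_n)^2\le C/n$ by (4), which gives the bound.

Finally we use the Efron–Stein inequality. For a symmetric function $U$ of $n$ i.i.d. variables, it states that $\mathrm{Var}(U)\le\frac n2\mathbb E(U-U')^2$, where $U'$ is obtained by resampling the last variable. With part 2 it gives $\mathrm{Var}(\bar P_nf)\le D/n$. Adding the posterior variance completes the proof. ∎

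**Lemma A.2.** *Under Assumption 1, for every Borel set $B$ of nodes of level $k$,*
$$\int_B\frac{(c_u\wedge1)\,t_u}{1+np_u}\,\pi^{(k)}(du)\le D\,|b_n|\{z:z^k\in B\}. \tag{5}$$

*Proof.* Condition on the first $k$ coordinates of all observations. They determine $\bar P_n^{(k)}$ and the $\lambda_u$ of level $k$, and the conditional mean of $\bar P_u$ is $\pi_u+\lambda_u(G_u-\pi_u)$. With $\eta_k(B)=\mathbb E\int_B\lambda_u\bar P_n^{(k)}(du)$, we obtain
$$b_n^{(k+1)}(du,dw)=b_n^{(k)}(du)\,\pi_u(dw)+\eta_k(du)\,(G_u-\pi_u)(dw). \tag{6}$$
Using jointly measurable densities with respect to $G_u+\pi_u$, the variation of the last term on $B\times\mathcal Z_{k+1}$ equals $2\int_Bt_u\,\eta_k(du)$. The variation of each other term on that set is at most $|b_n|\{z^k\in B\}$. Therefore
$$\int_Bt_u\,\eta_k(du)\le|b_n|\{z^k\in B\}.$$

By Lemma A.1, $\bar P_n^{(k)}\ge(1+C)^{-k}\mathbb P_n^{(k)}$. Hence
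$$\int_Bt_u\,\eta_k(du)\ge(1+C)^{-k}\int_Bt_u\,\mathbb E(\lambda_u\mid Z_1^k=u)\,\pi^{(k)}(du).$$
Given $Z_1^k=u$, the count $n_u-1$ is Binomial$(n-1,p_u)$. By Jensen's inequality,
$$\mathbb E(\lambda_u\mid Z_1^k=u)\ge\frac{c_u}{c_u+1+np_u}\ge\frac{c_u\wedge1}{2(1+np_u)}.\qquad∎$$

**Lemma A.3.** *For a nonincreasing probability sequence $(q_j)$, put $\kappa_n=\sum_j\min(1,nq_j)$. Then $\kappa_n=o(n)$. Moreover, $\kappa_n=o(\sqrt n)$ if and only if $q_j=o(j^{-2})$.*

*Proof.* The first claim follows by dominated convergence. If $q_j\le\delta j^{-2}$ for $j>J$, then
$$\kappa_n\le J+\int_0^\infty\min(1,n\delta s^{-2})\,ds=J+2\sqrt{n\delta}.$$
For the converse we may assume all $q_j>0$. Taking $n=\lceil1/q_j\rceil$ gives $j\le\kappa_n=o(q_j^{-1/2})$. ∎

## B Proofs

### B.1 Proof of Theorem 3.1

*Part 1.* We use induction on $d$. Fix a finite set $F\subset\mathcal A$ and split $n^{-1}\sum_x\Gamma_xP^xf$ into three parts. The following hold almost surely.

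* Each term with $x\in F$ converges in posterior $L^1$ to $p_x\,\pi^xKf$, by induction.
* The terms with $x\in\mathcal A\setminus F$ are nonnegative. Their total posterior mean is at most $\mathbb P_n^{(1)}(\mathcal A\setminus F)$, which tends to $\pi^{(1)}(\mathcal A\setminus F)$.
* The sum over $x\notin\mathcal A$ has posterior variance at most $2/n$. Its posterior mean is $\mathbb P_n(1\{z_1\notin\mathcal A\}Kf)$, which tends to $\int_{z_1\notin\mathcal A}Kf\,d\pi$.

Let $F$ increase to $\mathcal A$. Since $\Gamma/n\to1$ in probability and $0\le T_n\le1$, (4) gives $\mathbb E_n|Pf-\pi^*f|\to0$. The weak topology on the laws on a Polish space is generated by countably many bounded continuous functions, so weak convergence to $\delta_{\pi^*}$ follows.

*Part 2.* Draw $z\sim\pi$ and then $\tilde z\sim K(z,\cdot)$, so that $\tilde z\sim\pi^*$. The first $\tau(z)$ coordinates are copied. Afterwards, given $\tilde z^k=u$, the next coordinate has law $(c_uG_u+\delta_{z_{k+1}})/(c_u+1)$ if $u=z^k$, and law $G_u$ otherwise. In particular, $\pi^{*(1)}=\pi^{(1)}$. The probability that $\tilde z^k=z^k$ given $z$ depends only on $z^k$. Call it $s(z^k)$.

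Suppose $\pi^{*(k)}=\pi^{(k)}$, where $1\le k\le d-1$. The events $\{p_{z^k}=0\}$, $\{\tau(z)\le k\}$ and $\{p_{\tilde z^k}=0\}$ coincide. Off this event, $\tilde z^{k+1}=z^{k+1}$. On $\{p_u=0\}$, the law of $\tilde z^{k+1}$ is
$$\pi^{(k)}(du)\Big\{G_u+\frac{s(u)}{1+c_u}(\pi_u-G_u)\Big\}(dw).$$
Consequently,
$$(\pi^{*(k+1)}-\pi^{(k+1)})(du,dw)=1\{p_u=0\}\Big(1-\frac{s(u)}{1+c_u}\Big)\pi^{(k)}(du)\,(G_u-\pi_u)(dw). \tag{7}$$
The factor $1-s(u)/(1+c_u)$ is positive wherever $c_u>0$. Induction on $k$ proves both directions. ∎

### B.2 Proof of Theorem 3.2

*Part 1.* Put $\bar T_n=\mathbb E_nT_n=n^{-1}\sum_xn_x\bar P^xf$. By (4) and Theorem 3.1, $\bar T_n\to\pi^*f$ almost surely, and it suffices to study
$$\sqrt n(T_n-\bar T_n)=\frac n\Gamma\cdot\frac1{\sqrt n}\sum_x\xi_x,$$
where
$$\xi_x=(\Gamma_x-n_x)(\bar P^xf-\bar T_n)+\Gamma_x(P^xf-\bar P^xf).$$
Under the posterior the $\xi_x$ are independent and centred. By Lemma A.1,
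$$\mathbb E_n\xi_x^2=n_x(\bar P^xf-\bar T_n)^2+n_x(n_x+1)\mathrm{Var}_n(P^xf)\le Dn_x. \tag{8}$$
Let $\psi=(Kf-\pi^*f)^2+2v_f$, so that $\pi\psi=\sigma_f^2$. We use induction on $d$ and the same three-way split, with all limits holding almost surely.

For $x\in F$, apply the induction hypothesis, Theorem 3.1 and the central limit theorem for $\Gamma_x$. They show that $\xi_x/\sqrt n$ has a centred normal limit with variance
$$p_x\big\{(\pi^xKf-\pi^*f)^2+\mathrm{Var}_{\pi^x}(Kf)+2\pi^xv_f\big\}=\int_{z_1=x}\psi\,d\pi .$$

For $x\notin\mathcal A$ we have $n_x=1$ and $|\xi_x|\le2\Gamma_x+1$, so the third moments are uniformly bounded. By (8) and the strong law,
$$\frac1n\sum_{x\notin\mathcal A}\mathbb E_n\xi_x^2\to\int_{z_1\notin\mathcal A}\psi\,d\pi.$$
Lyapunov's theorem gives a centred normal limit with this variance.

By (8), the remaining terms contribute a variance of at most $D\,\mathbb P_n^{(1)}(\mathcal A\setminus F)$. Letting $n\to\infty$ and then $F\uparrow\mathcal A$ proves part 1.

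*Part 2.* A superscript $+$ denotes a posterior mean after the observation $z$ has been added. Put $\Delta_n(z)=(n+1)(\bar P_n^+f-\bar P_nf)$. By Lemma A.1, $|\Delta_n|\le D$. We claim that for $\pi$-almost every $z$,
$$\Delta_n(z)\to Kf(z)-\pi^*f\quad\text{almost surely}. \tag{9}$$
We have $(n+c_\varnothing)\bar P_nf=\int\bar P^wf\,(c_\varnothing G_\varnothing+n\hat\pi_\varnothing)(dw)$. Adding $z$ changes $\bar P^w$ only at $w=x:=z_1$. Subtracting the two versions of this identity gives
$$\frac{n+1+c_\varnothing}{n+1}\Delta_n(z)=\bar P^{x,+}f+\big(n_x+c_\varnothing G_\varnothing\{x\}\big)\big(\bar P^{x,+}f-\bar P^xf\big)-\bar P_nf .$$
By Theorem 3.1, $\bar P_nf\to\pi^*f$. If $x\in\mathcal A$, the first term on the right tends to $\pi^xKf$, and by induction the second tends to $Kf(z)-\pi^xKf$. For $\pi^{(1)}$-almost every $x\notin\mathcal A$, we have $G_\varnothing\{x\}=0$, and almost surely $n_x=0$ for all $n$. The first term is then $Kf(z)$ and the second is zero. This proves (9).

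Now let $U=\bar P_nf-\mathbb P_nKf$, so that $r_n=U-\mathbb EU$, and let $e_n=\Delta_{n-1}-Kf+\pi^*f$. Replacing $Z_n$ by an independent copy $Z_n'$ gives $U-U'=\{e_n(Z_n)-e_n(Z_n')\}/n$. The Efron–Stein inequality, (9) and bounded convergence yield
$$n\,\mathbb Er_n^2\le2\,\mathbb E\,e_n(Z_n)^2\to0.\qquad∎$$

### B.3 Proof of Theorem 3.3

The lower bound on $\|b_n\|$ follows by summing (5) over the levels.

For the upper bound, let $\tilde P_n$ be the posterior mean with the same concentrations but with base measures $\pi_u$. Applying (6) to this prior gives $\mathbb E\tilde P_n=\pi$. Since $\|\tilde P_u-\bar P_u\|=\lambda_ut_u$, inequality (2) gives
$$\|b_n\|\le\mathbb E\|\tilde P_n-\bar P_n\|\le\sum_k\mathbb E\int\lambda_ut_u\,\tilde P_n^{(k)}(du).$$
The nodes of level $k$ with $np_u\le1$ contribute at most
$$\int_{np_u\le1}t_u\,\pi^{(k)}(du)\le2\int\frac{t_u}{1+np_u}\,\pi^{(k)}(du).$$
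For each of the finitely many nodes with $np_u>1$, we have $\lambda_u\le C/(1+n_u)$. Lemma A.1 applied to $\tilde P_n$ then gives
$$\lambda_u\tilde P_n^{(k)}\{u\}\le \frac{C^{k+1}}n\le \frac{2C^{k+1}p_u}{1+np_u}.$$
Thus $\|b_n\|\le D\rho_n$.

By Jensen's inequality and Lemma A.1,
$$|b_nf|\le\mathbb E|Pf-\pi f|\le|b_nf|+Dn^{-1/2}.$$
It remains to find an $f$ whose error is at least of order $n^{-1/2}$. Let $k$ be the first coordinate that is not $\pi$-almost surely constant, and let $f$ be an indicator depending only on $z_k$ with $\mathrm{Var}_\pi f>0$. Then $\tau\ge k$ almost everywhere, so $Kf=f$ and $\sigma_f>0$. Also $\mathbb E_n|Pf-\pi f|\ge\frac12\mathbb E_n|Pf-\bar P_nf|$. Theorem 3.2 and Fatou's lemma give $\liminf\sqrt n\,\mathbb E|Pf-\pi f|>0$. ∎

### B.4 Proof of Theorem 3.4

*Sufficiency in part 1.* If $\pi^{(d-1)}$ is discrete, then $Kf=f$ and $v_f=0$ almost everywhere. If also $\sqrt n\rho_n\to0$, Theorems 3.2 and 3.3 give $\sqrt n(\bar P_n-\mathbb P_n)f\to0$ in probability. Part 1 of Theorem 3.2 completes the argument.

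*Necessity in part 1.* We use the following elementary fact. If $W_n$ and $W_n+a_n$ both have centred, possibly degenerate, normal limits and the $a_n$ are constants, then $a_n\to0$ and the limits agree.

Suppose the BvM theorem holds. Applying this fact to the posterior along almost surely convergent subsequences, with Theorem 3.2, gives $\sqrt n(\bar P_n-\mathbb P_n)f\to0$ in probability. By part 2 of that theorem,
$$\sqrt n\,b_nf+\sqrt n(\mathbb P_n-\pi)(Kf-f)\to0\quad\text{in probability}.$$
The central limit theorem and the same fact give $\sqrt n\,b_nf\to0$ and $\mathrm{Var}_\pi(Kf-f)=0$. Theorem 3.1 gives $b_nf\to\pi(Kf-f)$, so $Kf=f$ almost everywhere. Using a countable measure-determining family of functions, $K(z,\cdot)=\delta_z$ for almost every $z$.

If $\tau(z)<d$ and $u=z^{d-1}$, Assumption 2 implies
$$K(z,\{z\})\le\frac{c_uG_u\{z_d\}+1}{c_u+1}<1.$$
Hence $\tau=d$ almost everywhere, that is, $\pi^{(d-1)}$ is discrete.

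The signed measures $\sqrt n\,b_n$ converge on every Borel set and are dominated by the finite measure $\sum_n2^{-n}|b_n|$. By the Vitali–Hahn–Saks theorem (Dunford and Schwartz, 1958, III.7.2), such a sequence is uniformly absolutely continuous. The same then holds for the variations, since $|b|(E)\le2\sup_{E'\subset E}|b(E')|$.

Enumerate the atoms of $\pi^{(k)}$, and let $B_J$ contain all but the first $J$. The sets $\{z^k\in B_J\}$ decrease to the empty set, so
$$\delta_J:=\sup_n\sqrt n\,|b_n|\{z^k\in B_J\}\to0.$$
Using $p_u/(1+np_u)\le1/n$ for the first $J$ atoms and (5) for the others,
$$\sqrt n\int\frac{t_u}{1+np_u}\,\pi^{(k)}(du)\le \frac J{\sqrt n}+D\delta_J.$$
Letting $n\to\infty$ and then $J\to\infty$ proves $\sqrt n\rho_n\to0$.

*Part 2.* We have $\frac12\min(p,1/n)\le p/(1+np)\le\min(p,1/n)$, and $p\mapsto\min(p,1/n)$ is countably subadditive. Hence $\rho_n\le d\sum_j\min(p_{(j)},1/n)$. If $t_u$ is bounded below on the atoms of level $d-1$, that level alone gives the reverse inequality up to a constant. Now apply Lemma A.3 and part 1. ∎

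### B.5 Proof of Theorem 3.5

Fix two distinct points in each factor. At every node, let $w_u$ be the first of the two points of $\mathcal Z_{|u|+1}$ whose $G_u$-mass is at most $1/2$. This choice is Borel, and taking $\pi_u=\delta_{w_u}$ gives $t_u\ge1/2$.

*Consistency.* Suppose $\{u:c_u>0\}$ is countable. For $\pi$-almost every $z$, every prefix $u$ of $z$ with $p_u=0$ then has $c_u=0$. Thus $K(z,\cdot)=\delta_z$ and $\pi^*=\pi$.

Otherwise, at some level $k\ge1$ this is an uncountable Borel set, so it carries a non-atomic law. Take that law as $\pi^{(k)}$ and continue with $\pi_u=\delta_{w_u}$. If $\pi^*=\pi$, then (7) applies and its right side is nonzero, a contradiction.

*(i) implies (ii).* Use (3) at every observed node, and let $\mathbb B_n$ be the composition of the $\mathbb B_u$. A sum of independent gamma variables with common scale is independent of their proportions. Applying this level by level shows that $\mathbb B_n\sim DP(n\mathbb P_n)$, which is the Bayesian bootstrap. By (2), $\|\mathbb B_n-P\|\le\sum_{u:n_u\ge1}\mathbb B_n^{(|u|)}\{u\}V_u$. Therefore
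$$\mathbb E_n\|\mathbb B_n-P\|\le\frac1n\sum_{u:n_u\ge1}\frac{n_uc_u}{n_u+c_u}\le\frac1n\sum_{u:n_u\ge1}c_u. \tag{10}$$

Let $\Lambda$ be the supremum in (i), and put $\omega_u=\min(1,np_u)$. Since $\sum_up_u\le d$, dominated convergence gives $\Omega_n:=\sum_u\omega_u=o(n)$. Only countably many $c_u$ are positive and $\Pr(n_u\ge1)\le\omega_u$. Hence
$$n\,\mathbb E\|\mathbb B_n-P\|\le\sum_uc_u\omega_u=\int_0^\infty\sum_{u:c_u>a}\omega_u\,da\le\int_0^\infty\min(\Omega_n,\Lambda a^{-2})\,da=2\sqrt{\Lambda\Omega_n}.$$
Thus $\sqrt n\,\mathbb E\|\mathbb B_n-P\|\to0$.

For a class $\mathcal F$ as in (ii), $\sqrt n(\mathbb B_n-\mathbb P_n)$ converges conditionally in distribution in $\ell^\infty(\mathcal F)$, in probability, to the $\pi$-Brownian bridge (Præstgaard and Wellner, 1993). Since $\mathcal F$ is uniformly bounded, the same holds for $\sqrt n(P-\mathbb P_n)$.

*(ii) implies (iii), and (iii) implies (iv).* Take $\mathcal F=\{f\}$ for the first implication, and use the central limit theorem for the second.

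*(iv) implies (i).* Suppose (i) fails, and let $k\ge1$ be the first level on which it fails. At earlier levels only finitely many $c_u$ exceed $1$, so they are bounded. The marginal $P^{(k+1)}$ is a $(k+1)$-level posterior draw. We may therefore assume $d=k+1$, and Assumption 1 then holds.

The numbers $c_u\wedge1$ also violate (i) at level $k$. If they did not, they would differ from $c_u$ at only finitely many nodes, and $c_u$ would satisfy (i) there. So for each $j\ge1$ there are $a_j>0$ and a finite set $F_j$ of nodes of level $k$ such that
$$c_u\wedge1>a_j\ \text{ on }F_j,\qquad a_j^2\,\#F_j\ge4^j.$$
Let $\pi^{(k)}=\sum_j2^{-j}\,\mathrm{Unif}(F_j)$ and $\pi_u=\delta_{w_u}$ at level $k$. For $n=2^j\,\#F_j$ and $u\in F_j$, we have $np_u\ge1$, so $p_u/(1+np_u)\ge1/(2n)$. By (5),
$$D\sqrt n\,\|b_n\|\ge\frac{a_j\,\#F_j}{4\sqrt n}\ge\frac{2^{j/2}}4 .$$
By the uniform boundedness principle on the Banach space of bounded Borel functions, there is a single $f$ for which $\sqrt n\,b_nf$ is unbounded. By Lemma A.1, $\sqrt n(Pf-\pi f-b_nf)$ is bounded in $L^2$. Hence (iv) fails. ∎

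### B.6 Proof of Theorem 4.1

Here $D$ may also depend on $\varepsilon$ and on the mediator space. Let $n_\ell$ be the number of observations in stratum $\ell$, and let $\Gamma_\ell=\Gamma_{(0,\ell)}+\Gamma_{(1,\ell)}$, where unobserved cells contribute zero. Put $H_\ell=h_\ell(P)-h_\ell(\pi)$ and
$$\zeta_\ell=(\Gamma_\ell-n_\ell)\{h_\ell(\pi)-\theta(\pi)\}+\Gamma_\ell H_\ell-\sum_{i:L_i=\ell}\phi_\ell(Z_i).$$
Since $|h_\ell|\le1$, applying (3) at the root gives
$$\theta(P)-\theta(\pi)=\frac n\Gamma\Big(\mathbb P_n\phi+\frac1n\sum_\ell\zeta_\ell\Big)+O_p(n^{-1}). \tag{11}$$

*A fixed stratum.* Let $q_\ell>0$. The finitely many $P_u$ in this stratum are independent DP posterior draws, and $n_u/n\to p_u>0$. A Taylor expansion of $\Phi$ gives
$$H_\ell=\frac1{n_\ell}\sum_{i:L_i=\ell}\phi_\ell(Z_i)+\sum_j\partial_j\Phi\,(P_{u_j}-\hat\pi_{u_j})g_j+o_p(n^{-1/2}).$$
Apply the BvM theorem for the DP at each node, and the central limit theorem to $\Gamma_\ell$. The posterior law of $\zeta_\ell/\sqrt n$ converges in probability to a centred normal law with variance
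$$q_\ell\{h_\ell(\pi)-\theta(\pi)\}^2+\sum_u\frac{q_\ell^2}{p_u}\mathrm{Var}_{\pi_u}\Big(\sum_{j:u_j=u}\partial_j\Phi\,g_j\Big)=\int_{L=\ell}\phi^2\,d\pi.$$
The equality holds because the terms of $\phi_\ell$ belonging to distinct nodes are centred and orthogonal. Distinct strata are independent under the posterior.

*Bounds uniform over strata.* Let $\mathbb E_L$ denote expectation over the data and the posterior draw, given $L_1,\dots,L_n$. The $\zeta_\ell$ are also independent under this law.

Let $u$ be a node in stratum $\ell$ and let $0\le g\le1$. Given the first $|u|$ coordinates of the data, the absolute value of the mean of $P_ug-\pi_ug$ and its second moment are both at most $D/(1+n_u)$. Given the $L_i$, the count $n_u$ is binomial with $n_\ell$ trials and success probability at least $\varepsilon$. Hence
$$\mathbb E_L(1+n_u)^{-1}\le\{\varepsilon(1+n_\ell)\}^{-1}.$$
Since $\Phi$ is Lipschitz on the unit cube, $\mathbb E_LH_\ell^2\le D/(1+n_\ell)$.

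To bound the mean, consider one product in (1). Given all $(X_i,M_i)$, its outcome factor is independent of its two mediator factors. Replacing that factor by its true value therefore changes the $\mathbb E_L$-expectation by at most $D/(1+n_\ell)$. Given all $X_i$, the two mediator factors are independent, so each can be replaced at the same cost. Thus $|\mathbb E_LH_\ell|\le D/(1+n_\ell)$. It follows that
$$\mathbb E_L\zeta_\ell^2\le Dn_\ell,\qquad|\mathbb E_L\zeta_\ell|=n_\ell|\mathbb E_LH_\ell|\le D\,1\{n_\ell\ge1\}.$$

*The limit.* Let $J_n$ be the number of observed strata, and put $\beta_n=n^{-1}\sum_\ell\mathbb E_L\zeta_\ell$. Then $|\beta_n|\le DJ_n/n$, and
$$\mathbb EJ_n=\sum_\ell\{1-(1-q_\ell)^n\}\asymp\sum_\ell\min(1,nq_\ell)=o(n).$$
For a finite set $F$ of strata, $n^{-1/2}\sum_{\ell\notin F}(\zeta_\ell-\mathbb E_L\zeta_\ell)$ has second moment at most $D\,\pi(L\notin F)$. Combine this with the limits for $\ell\in F$, and let $F$ increase. Since $n/\Gamma=1+O_p(n^{-1/2})$ and $\mathbb P_n\phi+\beta_n=o_p(1)$, (11) shows that the posterior law of
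$$\sqrt n\{\theta(P)-\theta(\pi)-\mathbb P_n\phi-\beta_n\}$$
converges to $N(0,\pi\phi^2)$ in probability. The conclusion of the theorem therefore holds if and only if $\sqrt n\beta_n\to0$ in probability. By Lemma A.3, this is the case when $q_{(j)}=o(j^{-2})$.

*The converse.* Take all $c_u=1$, any $G_\varnothing$ and $G_x$ that charge every point, and $G_{xm}=\mathrm{Bernoulli}(1/2)$. Under $\pi$, let $(A,M)$ be uniform and independent of $L$, and let $Y$ be conditionally Bernoulli$(1/4+A/2)$. For the natural direct effect,
$$h_\ell(P)=\sum_m\{E_P(Y\mid1,\ell,m)-E_P(Y\mid0,\ell,m)\}\,P(m\mid0,\ell),\qquad h_\ell(\pi)=\tfrac12 .$$
Given all $(X_i,M_i)$, the expression in braces is independent of $P(m\mid0,\ell)$ and has mean
$$\frac12-\frac1{4(1+n_{(1,\ell,m)})}-\frac1{4(1+n_{(0,\ell,m)})}\le\frac12-\frac1{2(1+n_\ell)}.$$
Hence $\beta_n\le-J_n/(4n)$.

If $q_{(j)}$ is not $o(j^{-2})$, Lemma A.3 shows that $\mathbb EJ_n/\sqrt n$ is bounded away from zero along a subsequence. The indicators $1\{n_\ell\ge1\}$ are negatively correlated, so $\mathrm{Var}(J_n)\le\mathbb EJ_n$. Along that subsequence $J_n/\mathbb EJ_n\to1$ in probability, and $\sqrt n\beta_n$ does not tend to zero. ∎
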